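\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hull}{{\cal H}}
\newcommand{\Pos}{{\cal P}}
\newcommand{\Sep}{{\cal S}}
\newcommand{\Dir}{{\cal D}}

\title{Lorentz positive and separable cuts for\\ quadratic optimization with few constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing a quadratic form over the unit vectors in $\R^n$ that satisfy $k$ homogeneous quadratic equations. Positive and separable maps on the three-dimensional Lorentz cone yield two families of cuts for the Shor relaxation. We prove that $k(k-1)/2$ rounds of positive cuts give exactly the lifted convex hull, for every $n$ and with no convexity or regularity assumption. Separable cuts come from complex multipliers and one matrix factorization. For data of norm at most one with $N$ nonzeros, a randomized algorithm uses $(2^k/\eps)^{O(k^2)}(N+n)\log n$ arithmetic operations to either prove infeasibility, or find an $\eps$-feasible point together with separable cuts that raise the Shor bound to at least its value minus $\eps$. For strictly feasible two-trust-region subproblems, the gap after $t$ rounds of separable cuts decreases geometrically, at a rate independent of the dimension.
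\end{abstract}

\section{Introduction}

Let $F,A_1,\ldots,A_k$ be symmetric $n\times n$ matrices, $n\ge 2$, and write $f(x)=x^TFx$ and $q(x)=(x^TA_1x,\ldots,x^TA_kx)^T$. We consider the problem
\begin{equation}\label{eq:P}
z^*=\min\{f(x) : q(x)=0,\ \norm{x}=1\}.
\end{equation}
Linear terms and inequalities can be included by using a homogenizing variable and squared slacks. The Shor relaxation of \eqref{eq:P} minimizes $\ip{F}{X}$ over the matrices of unit trace in
\[
K_q=\{X\succeq 0 : \ip{A_i}{X}=0,\ i=1,\ldots,k\}.
\]
For any closed convex cone $K$ of positive semidefinite matrices, the \emph{lifted convex hull} is the closed cone $\Hull(K)=\cone\{xx^T : xx^T\in K\}$. Replacing $K_q$ by $\Hull(K_q)$ makes the relaxation exact for every objective. We ask which inequalities must be added to $K_q$ to obtain this cone, and how to find the ones that a given objective needs.

For $k=1$ no inequalities are needed, which is a form of the S-lemma \cite{SZ}. The case $k=2$ contains the two-trust-region subproblem (TTRS). Its Shor relaxation has been strengthened by SOC-RLT constraints \cite{BA13}, Kronecker product constraints \cite{An} and a lifting that is exact for two balls \cite{Bu}, and its convex hull is described in \cite{YB} for two variables. Most recently, Burer and Anstreicher \cite{BA26} applied Hildebrand's representation \cite{Hi} of the Lorentz positive and separable cones. Their relaxation is exact for bilinear objectives over two ellipsoids and solves all of their TTRS benchmark instances, but they show by an example that it can leave a gap. Other recent families of cuts appear in \cite{Dey,XP}, and successive convex relaxation \cite{KT} converges in the limit to the convex hull of a compact feasible set.

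For fixed $k$, problem \eqref{eq:P} can be solved in time polynomial in $n$ and $\log(1/\eps)$ by methods of real algebraic geometry \cite{Ba,Bi,GP}. These methods do not proceed by cuts, and the exponent of $n$ grows with $k$. Algorithms whose running time is nearly linear in the number of nonzeros and polynomial in $1/\eps$ are known for the trust-region subproblem \cite{HK} and for one general quadratic constraint \cite{JL,WK}. We know of no such published algorithm for TTRS or for larger $k$.

In Section \ref{sec:cuts} we use positive and separable maps from the three-dimensional Lorentz cone into the cone of valid inequalities to define two families of cuts. In Section \ref{sec:few} we prove the main results. Theorem \ref{thm:hull} shows that $k(k-1)/2$ rounds of positive cuts turn $K_q$ into $\Hull(K_q)$. This resembles sequential convexification in 0--1 programming \cite{BCC}, except that the number of rounds is bounded in terms of the number of constraints alone. Theorem \ref{thm:alg} gives a nearly linear-time approximation algorithm for every fixed $k$, which also constructs separable cuts certifying its answer. The number of these cuts does not depend on $n$. In Section \ref{sec:apps} we treat inequality constraints, TTRS and the location problem from \cite{BA26}.

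Several ingredients have antecedents. The singular value expression in Proposition \ref{prop:svd} is the one in the concurrence formula of Wootters \cite{Wo} and Uhlmann \cite{Uh}; related inequalities for complex quadratic forms are in \cite{BRQ}. The vanishing of $2\times 2$ minors, which underlies Lemma \ref{lem:plane}(a), is used to generate intersection cuts in \cite{BCM}. Obtaining multipliers from a quadratic penalty function is classical. Our main new step is Lemma \ref{lem:elim}, which uses such a penalty function to eliminate one constraint from an arbitrary system.

\medskip
\noindent{\bf Notation} Matrices are real unless stated otherwise. We write $S^n$ and $S^n_+$ for the symmetric and positive semidefinite matrices, $\ip{A}{B}=\tr(AB^T)$, and $K^*$ for the dual of a cone $K$. For a complex vector, $w^T$ is the transpose and $w^*$ the conjugate transpose. The norm $\norm{\cdot}$ is Euclidean or spectral, and $\norm{\cdot}_*$ is the nuclear norm. For a unit vector $a$ we put $\Pi_a=I-aa^T$. A quadratic form and its matrix are denoted by the same letter in lower and upper case.

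\section{Lorentz positive and separable cuts}\label{sec:cuts}

Throughout this section $K\subset S^n_+$ is a closed convex cone, so that $K^*\supset S^n_+$. Let $L_3=\{y\in\R^3 : y_0\ge(y_1^2+y_2^2)^{1/2}\}$. A matrix $B\in S^n$ and a complex symmetric matrix $M$ define the linear map
\[
y\mapsto y_0B+y_1\re M+y_2\im M .
\]
We call the pair $(B,M)$ \emph{Lorentz positive} if this map sends $L_3$ into $K^*$, or equivalently
\begin{equation}\label{eq:pos}
|\ip{M}{X}|\le\ip{B}{X}\quad\forall X\in K.
\end{equation}
We call it \emph{Lorentz separable} if
\begin{equation}\label{eq:sep}
M=\sum_j\alpha_jB_j,\qquad B=\sum_j|\alpha_j|B_j
\end{equation}
for finitely many $B_j\in K^*$ and $\alpha_j\in\C$. Separable pairs are positive. Given a pair and any decomposition $M=\ell\ell^T-\sum_jw_jw_j^T$ with $\ell,w_j\in\C^n$, the associated \emph{cut} is
\begin{equation}\label{eq:cut}
\ip{C}{X}\ge0,\qquad C=B+\re\Big(\sum_jw_jw_j^*-\ell\ell^*\Big).
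\end{equation}
If $xx^T\in K$, then \eqref{eq:pos} and the triangle inequality give $|\ell^Tx|^2\le x^TBx+\sum_j|w_j^Tx|^2$. Hence the cut is valid on $\Hull(K)$.

Let $\Pos(K)$ and $\Sep(K)$ be the cones obtained by adding to $K$ all cuts from positive and from separable pairs, respectively. Then
\[
\Hull(K)\subset\Pos(K)\subset\Sep(K)\subset K.
\]
One application of $\Pos$ or $\Sep$ is a \emph{round}.

For example, suppose that $x_1^2=x_2^2=x_3^2$. With $\omega=e^{2\pi i/3}$, put $a=x_1+x_2+x_3$ and $b=x_1+\omega x_2+\omega^2x_3$. The identity
\[
3(x_1^2+\omega x_2^2+\omega^2x_3^2)=\bar b^{\,2}+(a+b/2)^2-(a-b/2)^2
\]
gives the separable cut $|b|^2\le2a^2+|b|^2/2$. When each $x_i^2=1$, this is the triangle inequality $x_1x_2+x_1x_3+x_2x_3\ge-1$ of the cut polytope.

\subsection{A closed form for the cuts}

Once the pair is fixed, the search over decompositions of $M$ reduces to a singular value computation.

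\begin{proposition}\label{prop:svd}
Let $(B,M)$ be Lorentz positive, let $X\in K$, and let $\sigma_1\ge\cdots\ge\sigma_n$ be the singular values of $X^{1/2}MX^{1/2}$. Then $X$ satisfies all cuts from $(B,M)$ if and only if
\begin{equation}\label{eq:svd}
\sigma_1-\sigma_2-\cdots-\sigma_n\le\ip{B}{X}.
\end{equation}
\end{proposition}

\begin{proof}
We use two facts from \cite{HJ}. Mirsky's inequality states that $\norm{Y-Z}_*\ge\sum_j|\sigma_j(Y)-\sigma_j(Z)|$. Takagi's factorization writes a complex symmetric matrix as $\sum_j\sigma_ju_ju_j^T$ with orthonormal $u_j\in\C^n$.

For any decomposition of $M$, Mirsky's inequality gives
\[
\sum_jw_j^*Xw_j\ge\norm{X^{1/2}(\ell\ell^T-M)X^{1/2}}_*\ge\ell^*X\ell-\sigma_1+\sum_{j\ge2}\sigma_j .
\]
Thus \eqref{eq:svd} implies \eqref{eq:cut}.

Conversely, suppose that \eqref{eq:svd} fails, so that $\sigma_1>0$. If $X\succ0$, factor $X^{1/2}MX^{1/2}=\sum_j\sigma_ju_ju_j^T$ and take
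\[
\ell=\sqrt{\sigma_1}\,X^{-1/2}u_1,\qquad w_j=i\sqrt{\sigma_j}\,X^{-1/2}u_j,\quad j\ge2.
\]
Then $\ip{C}{X}=\ip{B}{X}-\sigma_1+\sum_{j\ge2}\sigma_j<0$. If $X$ is singular, apply this construction to $X+\eta I$ to obtain a cut $C_\eta$. As $\eta\downarrow0$, the value $\ip{C_\eta}{X+\eta I}$ has a negative limit, and $\ell=\sigma_1^{-1/2}M(X+\eta I)^{1/2}\bar u_1$ stays bounded. Therefore $\tr C_\eta$ is bounded below, and $\ip{C_\eta}{X}<0$ for small $\eta$.
\end{proof}

It is shown in \cite{BA26} that, for two ellipsoids, a rank-two extreme point of the Shor relaxation cannot satisfy the separability constraint used there strictly. The present cuts remove every extreme ray of rank at least two, from any relaxation.

\begin{proposition}\label{prop:extreme}
If $X$ spans an extreme ray of $K$ and has rank at least two, then $X\notin\Sep(K)$.
\end{proposition}

\begin{proof}
Choose $\ell\in\C^n$ with $\ell^TX\ell=0$ and $\ell^*X\ell>0$. Let $\nu(M)$ be the infimum of $\ip{B}{X}$ over separable pairs $(B,M)$. Since $K^*$ spans $S^n$, this is a finite seminorm on complex symmetric matrices. By the Hahn--Banach theorem there is a complex symmetric $Z$ with $|\ip{M}{Z}|\le\nu(M)$ for all $M$ and $\ell^TZ\ell=\nu(\ell\ell^T)$.

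For $B\in K^*$ we have $|\ip{B}{Z}|\le\ip{B}{X}$, so $X\pm\re Z$ and $X\pm\im Z$ lie in $K$. By extremality $Z$ is a complex multiple of $X$, and hence $\nu(\ell\ell^T)=0$. Some separable pair $(B,\ell\ell^T)$ therefore has $\ip{B}{X}<\ell^*X\ell$, and its cut is violated.
\end{proof}

\subsection{Properties of repeated rounds}

To count separable cuts we use the following terminology. A matrix has a \emph{derivation of depth $0$} over $K$ if it lies in $K^*$. It has a \emph{derivation of depth $t+1$} if it has one of depth $t$, or if it is the sum of an element of $K^*$ and a cut formed as in \eqref{eq:sep}--\eqref{eq:cut} from three matrices $B_j$ that have derivations of depth $t$. A derivation of depth $t$ contains fewer than $3^t$ cuts, and the matrix it derives lies in $\Sep^t(K)^*$. Adding an element of $K^*$ to that matrix does not increase the depth.

\begin{lemma}\label{lem:plane}
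Let $F\in S^n$ and $R\in\R^{n\times2}$.
\begin{enumerate}
\item[(a)] If $F+Rvv^TR^T\in K^*$ for every unit $v\in\R^2$, then $F\in\Pos(K)^*$.
\item[(b)] For every $2\times2$ matrix $T\succ0$ there are $T_0,T_1,T_2\succ0$, depending only on $T$, such that $\det T_j=\frac43\det T$ and $F+RTR^T$ is a cut formed from the three matrices $F+RT_jR^T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_1,R_2$ be the columns of $R$, and put $\zeta=(R_1+iR_2)^Tx$. For $v=(\cos\theta,\sin\theta)^T$,
\[
(v^TR^Tx)^2=\tfrac12|\zeta|^2+\tfrac12\re(e^{-2i\theta}\zeta^2).
\]
The hypothesis in (a) therefore says that the forms $f+|\zeta|^2/2$ and $\zeta^2/2$ make a positive pair. Its cut with $\ell^Tx=\zeta/\sqrt2$ is $f\ge0$.

In (b), replacing $R$ by $RT^{1/2}$ reduces the claim to $T=I$. With $\omega=e^{2\pi i/3}$, let
\[
b_j(x)=f(x)+\tfrac43|\zeta|^2+\tfrac23\re(\omega^{-j}\zeta^2),\qquad j=0,1,2.
\]
The matrix of $b_j$ is $F+RT_jR^T$, where $T_j$ has eigenvalues $2$ and $2/3$. For $\alpha_j=\omega^j/3$ we get $\sum_j\alpha_jb_j=\zeta^2/3$ and $\sum_j|\alpha_j|b_j=f+\frac43|\zeta|^2$. The cut with $\ell^Tx=\zeta/\sqrt3$ is $f+|\zeta|^2\ge0$.
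\end{proof}

The next lemma says that cuts can simulate branching on the direction of a vector $Gx\in\R^k$.

\begin{lemma}\label{lem:dir}
For integers $k\ge1$ and $m\ge0$, let $\mu=(4/3)^{m/2}$. There is a set $\Dir_{k,m}$ of at most $3^{(k-1)m}$ unit vectors in $\R^k$ such that the following hold for all $F\in S^n$, $G\in\R^{k\times n}$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] If $F+\gamma G^T\Pi_aG\in K^*$ for every unit $a\in\R^k$, then $F\in\Pos^{k-1}(K)^*$.
\item[(b)] If $F+\gamma\mu G^T\Pi_aG$ has a derivation of depth $t$ for every $a\in\Dir_{k,m}$, then $F+(k-1)\gamma G^TG$ has a derivation of depth $t+(k-1)m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a subspace $U\subset\R^k$ of dimension $j$, let $\Pi_U$ be the orthogonal projector onto $U^\perp$. If $j\ge2$, fix orthonormal $u_1,u_2\in U$ and put $R=G^T(u_1,u_2)$. For a unit $v\in\R^2$, let $U_v$ be the orthogonal complement of $v_1u_1+v_2u_2$ in $U$. Then
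\begin{equation}\label{eq:step}
G^T\Pi_UG+Rvv^TR^T=G^T\Pi_{U_v}G.
\end{equation}
By \eqref{eq:step}, Lemma \ref{lem:plane}(a) and induction on $j$, the hypothesis in (a) implies that $F+\gamma G^T\Pi_UG\in\Pos^{j-1}(K)^*$. Taking $U=\R^k$ proves (a).

For (b), apply Lemma \ref{lem:plane}(b) recursively to depth $m$, starting from $T=\gamma I$. This produces $3^m$ positive definite matrices of determinant $\gamma^2\mu^2$. Each of them dominates $\gamma\mu vv^T$ for some unit $v$, and these vectors $v$ can be chosen to depend only on $m$. Define
\[
F_U=F+\gamma\mu G^T\Pi_UG+(j-1)\gamma G^TG,\qquad F'=F_U-\gamma G^TG.
\]
Then $F_U\succeq F'+\gamma RR^T$, and $F'+\gamma\mu Rvv^TR^T=F_{U_v}$ by \eqref{eq:step}. Consequently $F_U$ is derived from the $3^m$ matrices $F_{U_v}$ with additional depth $m$. Starting from $U=\R^k$ and repeating $k-1$ times, we reach at most $3^{(k-1)m}$ lines. Let $\Dir_{k,m}$ consist of a unit vector from each line.
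\end{proof}

\section{Quadratic optimization with few constraints}\label{sec:few}

We now return to \eqref{eq:P}. Call $x$ a \emph{witness} for $(f,q)$ if
\[
f(x)+\norm{q(x)}<0.
\]
This condition is invariant under nonzero scaling of $x$. If $f>0$ at every nonzero solution of $q(x)=0$, then by compactness $(f,cq)$ has no witness for large $c$. Our task is thus to derive $\ip{F}{X}\ge0$ when no witness exists.

\subsection{Eliminating one constraint}

Let $k\ge1$, fix $0<\eps\le1$, and let $\kappa\ge2$ satisfy $\norm{q(x)}\le\kappa\norm{x}^2$ for all $x$. Equivalently, $\norm{\sum_ia_iA_i}\le\kappa$ for every unit $a$. Consider the quartic function
\[
\phi(x)=f(x)+\eps\norm{x}^2+\norm{q(x)}^2 .
\]
Given $p\in\R^n$, define
\[
\delta=q(p),\qquad H=F+\eps I+2\sum_{i=1}^k\delta_iA_i,\qquad G=(A_1p,\ldots,A_kp)^T.
\]
Since $q(p+\tau x)=\delta+2\tau Gx+\tau^2q(x)$, we have
\begin{equation}\label{eq:line}
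\phi(p+\tau x)-\phi(p)=2\tau x^THp+\tau^2\big(h(x)+\norm{2Gx+\tau q(x)}^2\big).
\end{equation}

This identity explains the method. If $p$ minimizes $\phi$, then $Hp=0$, and $h(x)\ge0$ whenever $Gx$ is a multiple of $q(x)$. On the subspace where $Gx$ is parallel to a fixed vector $a$, this leaves only the $k-1$ equations $\Pi_aq(x)=0$ to be enforced. To make the reduction quantitative, for a unit $a\in\R^k$ put
\begin{equation}\label{eq:child}
f_a(x)=h(x)+5\eps\norm{x}^2+(\kappa/\eps)^2\norm{\Pi_aGx}^2,\qquad q_a(x)=4\Pi_aq(x).
\end{equation}
In an orthonormal basis of $a^\perp$, the map $q_a$ consists of $k-1$ quadratic forms. It satisfies $\norm{q_a(x)}\le4\kappa\norm{x}^2$, and $K_q\subset K_{q_a}$.

If $p$ is not a witness, then $\phi(p)\ge\eps\norm{p}^2-\norm{\delta}+\norm{\delta}^2$. If also $\phi(p)\le0$, it follows that
\begin{equation}\label{eq:bounds}
\phi(p)\ge-\tfrac14,\qquad\norm{\delta}\le1,\qquad\norm{p}\le\frac1{2\sqrt\eps},\qquad\norm{G}\le\frac{\kappa}{2\sqrt\eps}.
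\end{equation}

\begin{lemma}\label{lem:elim}
Suppose that $\phi(p)\le0$, that $p$ is not a witness for $(f,q)$, and that $\norm{Hp}\le\eta:=\eps^3/(8\kappa^2)$. Let $x$ be a unit witness for $(f_a,q_a)$. Then an explicit linear combination $y$ of $p$ and $x$ is either a witness for $(f,q)$ or satisfies $\phi(y)\le\phi(p)-\eps^2/(8\kappa^2)$.
\end{lemma}

\begin{proof}
With $b=\norm{\Pi_aGx}$, the assumption on $x$ reads
\begin{equation}\label{eq:wit}
h(x)<-5\eps-(\kappa b/\eps)^2-4\norm{\Pi_aq(x)}.
\end{equation}

Suppose first that $|a^TGx|\le\sqrt\eps$. Then $4\norm{Gx}^2\le4\eps+4b^2$, so \eqref{eq:wit} and $\kappa/\eps\ge2$ give $h(x)+4\norm{Gx}^2<-\eps$. Take $|\tau|=\sqrt\eps/(2\kappa)$, with the sign chosen so that $\tau q(x)^TGx\le0$. Since $2\eta\le\eps|\tau|/4$, identity \eqref{eq:line} gives
\[
\phi(p+\tau x)-\phi(p)\le2|\tau|\eta+\tau^2(-\eps+\tau^2\kappa^2)\le-\frac{\eps\tau^2}{2}=-\frac{\eps^2}{8\kappa^2}.
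\]

Now suppose that $|a^TGx|>\sqrt\eps$, and set
\[
s=-\frac{a^Tq(x)}{2a^TGx},\qquad e=\norm{q(x)+2sGx}.
\]
Then $|s|\le\kappa/(2\sqrt\eps)$. The vector $q(x)+2sGx$ is orthogonal to $a$, so $e\le\norm{\Pi_aq(x)}+\kappa b/\sqrt\eps$. Because $4\kappa b/\sqrt\eps\le4\eps+(\kappa b/\eps)^2$, inequality \eqref{eq:wit} implies
\begin{equation}\label{eq:he}
h(x)<-\eps-4e.
\end{equation}

If $3s^2>e$, take $y=p+x/s$. Here $e^2/s^2\le3e$ and $2\eta|s|\le\eps/2$, so \eqref{eq:line} and \eqref{eq:he} give
\[
\phi(y)-\phi(p)\le\frac{2\eta|s|+h(x)+e^2/s^2}{s^2}\le-\frac{\eps}{2s^2}\le-\frac{2\eps^2}{\kappa^2}.
\]

If $3s^2\le e$, take $y=x+sp$. Then $q(y)=q(x)+2sGx+s^2\delta$ has norm at most $4e/3$. Moreover $f(y)\le h(y)+2\norm{q(y)}$, since $\norm{\delta}\le1$. Therefore
\[
f(y)+\norm{q(y)}\le h(y)+4e\le h(x)+4e+\eta\big(2|s|+s^2\norm{p}\big)<-\eps+\frac{\eps}{16}+\frac{\eps}{64}<0,
\]
and $y$ is a witness.
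\end{proof}

\subsection{The convex hull}

\begin{theorem}\label{thm:hull}
For any $k$ quadratic forms $q$ on $\R^n$,
\[
\Pos^{k(k-1)/2}(K_q)=\Hull(K_q).
\]
In addition, $\Pos^{n-1}(K)=\Hull(K)$ for every closed convex cone $K\subset S^n_+$.
\end{theorem}

\begin{proof}
Write $t_k=k(k-1)/2$. We first show by induction on $k$ that if $(f,q)$ has no witness, then $F\in\Pos^{t_k}(K)^*$ for every closed convex cone $K\subset K_q$. For $k=0$ the assumption is $F\succeq0$, and the claim holds.

Let $k\ge1$ and $0<\eps\le1$. As there is no witness, $\phi(x)\ge\eps\norm{x}^2-1/4$, so $\phi$ has a global minimizer $p$. This point satisfies $\phi(p)\le\phi(0)=0$ and $Hp=0$. Both conclusions of Lemma \ref{lem:elim} are impossible, so no pair $(f_a,q_a)$ has a witness. By induction, $F_a\in\Pos^{t_{k-1}}(K)^*$ for every unit $a$. Since $\pm A_i\in K^*$, this means that
\[
F+6\eps I+(\kappa/\eps)^2G^T\Pi_aG\in\Pos^{t_{k-1}}(K)^* .
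\]
Lemma \ref{lem:dir}(a) and $t_k=t_{k-1}+k-1$ now give $F+6\eps I\in\Pos^{t_k}(K)^*$. Letting $\eps\to0$ completes the induction.

If $X\notin\Hull(K)$, separate $X$ from $\Hull(K)$ and add a small positive multiple of $I$ to the separating matrix. This gives $F$ with $\ip{F}{X}<0$ and $f(x)>0$ whenever $0\ne xx^T\in K$. For $K=K_q$ we may rescale $q$ so that $(f,q)$ has no witness. The claim just proved then shows that $X\notin\Pos^{t_k}(K_q)$.

For general $K$, there is a $\gamma>0$ such that $F+\gamma\Pi_a\in K^*$ for every unit $a\in\R^n$. Otherwise, letting $\gamma\to\infty$ and passing to a limit of violating matrices of unit trace would give $aa^T\in K$ with $\norm{a}=1$ and $f(a)\le0$. Lemma \ref{lem:dir}(a) with $G=I$ now shows that $X\notin\Pos^{n-1}(K)$.
\end{proof}

For $k=1$ the theorem requires no rounds, and we recover the exactness of the Shor relaxation. Each round contains infinitely many cuts, so the theorem does not by itself give an algorithm. We turn to this next.

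\subsection{An algorithm that generates separable cuts}

Let $N$ be $n$ plus the total number of nonzeros in $F,A_1,\ldots,A_k$. We count real arithmetic operations, including square roots and Gaussian samples.

\begin{theorem}\label{thm:alg}
Let $k\ge1$, $\norm{F}\le1$ and $\norm{q(x)}\le\norm{x}^2$ for all $x$. Given $0<\eps\le1$ and $0<\rho\le1/2$, a randomized algorithm uses
\[
(2^k/\eps)^{O(k^2)}\,N\log(n/\rho)
\]
operations and, with probability at least $1-\rho$, returns one of the following:
\begin{enumerate}
\item[(i)] a derivation over $K_q$ of a negative definite matrix, which proves that \eqref{eq:P} is infeasible;
\item[(ii)] a number $z$, a derivation over $K_q$ of $F-zI$, which proves that $z\le z^*$, and a unit vector $x$ with $\norm{q(x)}\le\eps$ and $f(x)\le z+\eps$.
\end{enumerate}
The derivation has depth $O\big(k^2(k+\log(1/\eps))\big)$ and contains $(2^k/\eps)^{O(k^2)}$ separable cuts. All implied constants are absolute.
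\end{theorem}

The proof replaces the global minimizer of $\phi$ by descent steps. For $f,q,\eps,\kappa$ as in Section 3.1, let
\begin{equation}\label{eq:param}
\Lambda=4^k\kappa/\eps,\qquad m=\lceil20\log_2\Lambda\rceil .
\end{equation}
These numbers do not change when $(k,\kappa)$ is replaced by $(k-1,4\kappa)$. We define a recursive procedure {\sc Search}$(f,q)$, with the same $\eps$ at all levels.

If $k=0$, the procedure makes an \emph{eigenvalue call}, which computes a unit $x$ with $f(x)\le\lambda_{\min}(F)+\eps$. It returns $x$ if $f(x)<0$, and otherwise reports that $F+\eps I\succeq0$. If $k\ge1$, it sets $p=0$ and proceeds as follows.
\begin{enumerate}
\item If $p$ is a witness, return it.
\item If $\norm{Hp}>\eta$, replace $p$ by $p-\eta\Lambda^{-6}Hp/\norm{Hp}$ and go to step 1.
\item Call {\sc Search}$(f_a,q_a)$ for each $a\in\Dir_{k,m}$. If some call returns a witness, normalize it, replace $p$ by the point $y$ from Lemma \ref{lem:elim}, and go to step 1.
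\item Otherwise, combine the derivations returned in step 3 using Lemma \ref{lem:dir}(b), and return the result.
\end{enumerate}

\begin{lemma}\label{lem:search}
Suppose that $k\ge1$ and $\norm{F}\le\Lambda$. Then {\sc Search}$(f,q)$ terminates after $\Lambda^{O(k^2)}$ steps and eigenvalue calls, and every objective matrix it encounters has norm at most $\Lambda^5$. If the eigenvalue calls are correct, it returns either a witness for $(f,q)$ or a derivation over $K_q$ of $F+(7k+1)\eps I$ of depth $mk(k-1)/2$.
\end{lemma}

\begin{proof}
We verify below that $\phi(p)$ decreases from its initial value $0$, so that \eqref{eq:bounds} holds whenever step 1 does not return. By \eqref{eq:child},
\[
\norm{F_a}\le\norm{F}+6+2\kappa+\kappa^4/(4\eps^3)\le\norm{F}+\Lambda^4.
\]
All objective matrices in the recursion therefore have norm at most $(k+1)\Lambda^4\le\Lambda^5$.

For a unit $x$ and $|\tau|\le1$, the expression multiplying $\tau^2$ in \eqref{eq:line} is at most $\norm{H}+(2\norm{G}+\kappa)^2\le\Lambda^6$. Step 2 thus decreases $\ph{}i$ by at least $\eta^2\Lambda^{-6}\ge\Lambda^{-12}$. By Lemma \ref{lem:elim}, an update in step 3 either produces a witness or decreases $\phi$ by at least $\Lambda^{-12}$. Since $\phi\ge-1/4$ at points that are not witnesses, there are $O(\Lambda^{12})$ passes. Each pass makes at most $3^{(k-1)m}=\Lambda^{O(k)}$ recursive calls, and there are $k$ levels of recursion. This proves the bound on the number of steps.

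The assertion about the output holds for $k=0$, and we proceed by induction. If step 4 is reached, then for each $a\in\Dir_{k,m}$ we have a derivation of $F_a+(7k-6)\eps I$ of depth $m(k-1)(k-2)/2$. It is also a derivation over $K_q\subset K_{q_a}$. After subtracting $2\sum_i\delta_iA_i$, it derives
\[
F+7k\eps I+(\kappa/\eps)^2G^T\Pi_aG.
\]
Put $\gamma=4\eps^2/(k\kappa^2)$. Since $\mu=(4/3)^{m/2}\ge\Lambda^4$, we have $\gamma\mu\ge(\kappa/\eps)^2$. Lemma \ref{lem:dir}(b) therefore derives $F+7k\eps I+(k-1)\gamma G^TG$ with total depth $mk(k-1)/2$. Finally, $(k-1)\gamma G^TG\preceq\eps I$ by \eqref{eq:bounds}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Let $\kappa=4/\eps$ and $z_j=-1+j\eps/2$ for $j=0,\ldots,\lceil6/\eps\rceil$. For each $j$, run {\sc Search} on the objective matrix $F-z_jI$ and the constraints $\kappa q$, with $\eps/(14k+2)$ in place of $\eps$. Then $\log\Lambda=O(k+\log(1/\eps))$, and a run that finds no witness derives $F-(z_j-\eps/2)I$.

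If no run finds a witness, the last run has $z_j\ge2$ and gives (i). Otherwise let $j$ be the first index for which a witness $x$ is found, normalized to unit length. Then $f(x)+\kappa\norm{q(x)}<z_j$. Since $f(x)\ge-1$ and $z_j\le5/2$, it follows that $j\ge1$, $f(x)<z_j$ and $\norm{q(x)}\le\eps$. Run $j-1$ gives (ii) with $z=z_j-\eps$.

Every objective matrix in the recursion is a linear combination of $F,I,A_1,\ldots,A_k$ and at most $k^2$ rank-one matrices. It can be multiplied by a vector in $O(k^2N)$ operations, and the cuts can be stored in the same form. An eigenvalue call is implemented by the power method with a random start, applied to $\Lambda^5I$ minus the objective matrix. It fails with probability at most $\rho'$ after $\Lambda^{O(1)}\log(n/\rho')$ multiplications \cite{KW}. Taking $\rho'$ to be $\rho$ divided by the bound on the total number of calls completes the proof.
\end{proof}

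\section{More general quadratic problems}\label{sec:apps}

We apply the preceding results to three problems with inequality constraints.

\subsection{Quadratic optimization over a ball}

Consider
\begin{equation}\label{eq:ball}
\min\{g_0(x) : \norm{x}\le1,\ g_i(x)\le0,\ i=1,\ldots,r\},
\end{equation}
where $r\ge1$ and the $g_i$ are arbitrary quadratic polynomials. Let $\hat g_i(x_0,x)$ be their homogenizations, scaled so that their matrices have norm at most one. Introduce the $r+1$ equations
\[
\norm{x}^2+s_0^2=x_0^2,\qquad\hat g_i(x_0,x)+s_i^2=0,\quad i=1,\ldots,r.
\]
Every nonzero solution has $x_0\ne0$. By Theorem \ref{thm:hull}, the lifted convex hull of \eqref{eq:ball} is obtained by applying $r(r+1)/2$ rounds of positive cuts to this system, setting $X_{00}=1$, and deleting the rows and columns of the slacks.

\begin{corollary}
If \eqref{eq:ball} is feasible, then with probability at least $1-\rho$ one can compute, in $(2^r/\eps)^{O(r^2)}N\log(n/\rho)$ operations, a point that violates each constraint by at most $\eps$ and whose objective value exceeds the optimum by at most $\eps$.
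\end{corollary}

\begin{proof}
On the ball, $|g_i|\le2$. We may therefore add one more slack and the equation $\sum_{i=1}^{r+1}s_i^2=2rx_0^2$. Every solution $u=(x_0,x,s)$ then has $\norm{u}^2=(2r+2)x_0^2$. Minimizing $\hat g_0$ over unit solutions is thus equivalent to \eqref{eq:ball}.

Apply Theorem \ref{thm:alg} with $k=r+2$, after scaling the equations by a factor polynomial in $r$. For small $\eps'$, a unit vector with residuals at most $\eps'$ has $(2r+2)x_0^2=1+O(\eps')$. Dividing it by $x_0$ gives errors $O(r\eps')$ in the constraints and objective of \eqref{eq:ball}. It suffices to take $\eps'$ to be a small multiple of $\eps/r$.
\end{proof}

\subsection{The two-trust-region subproblem}

TTRS is the problem
\[
z^*=\min\{x^TQx+c^Tx : \norm{x}\le1,\ \norm{Ax+b}\le1\}.
\]
Let $U$ be the matrix variable of its Shor relaxation, and write the two linearized constraints as $\ip{B_1}{U}\ge0$ and $\ip{B_2}{U}\ge0$. Proposition \ref{prop:svd} gives the valid inequalities
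\[
\sigma_1-\sum_{j\ge2}\sigma_j\le|\alpha_1|\ip{B_1}{U}+|\alpha_2|\ip{B_2}{U},\qquad\alpha_1,\alpha_2\in\C,
\]
where the $\sigma_j$ are the singular values of $U^{1/2}(\alpha_1B_1+\alpha_2B_2)U^{1/2}$.

At a rank-two extreme point $U=RR^T$ the multipliers are immediate. Extremality forces both constraints to be active and the matrices $R^TB_iR$ to span the traceless matrices in $S^2$. We can therefore solve
\[
\alpha_1R^TB_1R+\alpha_2R^TB_2R=\begin{pmatrix}1&i\\i&-1\end{pmatrix},
\]
and then $\sigma_1=2$ while all other terms of the inequality vanish.

To describe the effect of repeated rounds, let $u=(x_0,x,s_1,s_2)$ and
\[
q(u)=\big(\norm{x}^2+s_1^2-x_0^2,\ \norm{Ax+bx_0}^2+s_2^2-x_0^2\big)^T.
\]
By Theorem \ref{thm:hull}, one round of positive cuts is exact. For separable cuts, let $z_t$ be the minimum of the linearized objective over $X\in\Sep^t(K_q)$ with $X_{00}=1$.

\begin{corollary}
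Suppose that $\norm{Q}+\norm{c}\le1$, and that some $\bar x$ has $\norm{\bar x}^2\le1-\xi$ and $\norm{A\bar x+b}^2\le1-\xi$, where $\xi>0$. Let $\beta=\max\{1,\norm{(b,A)}^2\}$. Then for every dimension and every $t$,
\[
0\le z^*-z_t\le5760\,(\beta/\xi)\,2^{-t/20}.
\]
\end{corollary}

\begin{proof}
Put $f(u)=x^TQx+x_0c^Tx-z^*x_0^2$. Take any $u$ with $x_0=1$, and let
\[
v=\max\{0,\norm{x}^2-1,\norm{Ax+b}^2-1\}\le\norm{q(u)}.
\]
By convexity, $x'=(\xi x+v\bar x)/(\xi+v)$ is feasible. Hence
\[
-f(u)\le(\norm{x}+1)\norm{x-x'}\le\frac{(\norm{x}+1)^2v}{\xi+v}\le\frac{4(1+v)v}{\xi+v}\le\frac{4v}{\xi}.
\]
By homogeneity and continuity, $(f,4q/\xi)$ has no witness. For this pair we can take $\kappa=8\beta/\xi$.

Set $\eps=16\kappa\,2^{-t/20}$, so that the asserted bound is $45\eps$. If $\eps>1$ the bound is trivial, because $z^*$ and $z_t$ lie in $[-1,1]$. Otherwise \eqref{eq:param} gives $m=t$. Lemma \ref{lem:search}, with exact eigenvalue calls, shows that $F+15\eps I\in\Sep^t(K_q)^*$. Every $X\in K_q$ with $X_{00}=1$ has $\tr X\le3$, and the result follows.
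\end{proof}

\subsection{A noxious location problem}

The location problem in \cite{BA26} maximizes $\theta$ subject to $\norm{x-p_i}^2\ge\theta^2$ for given points $p_i$ in the unit disk, with $x$ restricted to their convex hull. Homogenize these constraints, multiply each linear constraint by $x_0$, and include $\norm{x}^2\le x_0^2$. The resulting Shor cone lies in $S^4_+$. By the second part of Theorem \ref{thm:hull}, three rounds of positive cuts give its lifted convex hull, regardless of the number of points.

\section{Conclusion}

Maps on the three-dimensional Lorentz cone generate all valid quadratic inequalities for a system of $k$ homogeneous quadratic equations, in a number of rounds bounded in terms of $k$. For fixed $k$ and a given objective, separable cuts that certify an approximate solution can be found in nearly linear time.

These cuts depend on the objective, so we do not obtain a compact semidefinite representation of the convex hull. The constants in Theorem \ref{thm:alg} are too large for direct implementation, and we have not tested the cuts computationally. We also do not know whether the bound $k(k-1)/2$ can be replaced by one that is linear in $k$.

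\begin{thebibliography}{99}\small
\bibitem{An} K.M. Anstreicher. Kronecker product constraints with an application to the two-trust-region subproblem. SIAM J. Optim. 27 (2017), 368--378.
\bibitem{BCC} E. Balas, S. Ceria, G. Cornu\'ejols. A lift-and-project cutting plane algorithm for mixed 0--1 programs. Math. Program. 58 (1993), 295--324.
\bibitem{Ba} A.I. Barvinok. Feasibility testing for systems of real quadratic equations. Discrete Comput. Geom. 10 (1993), 1--13.
\bibitem{BRQ} B. Bernhardsson, A. Rantzer, L. Qiu. Real perturbation values and real quadratic forms in a complex vector space. Linear Algebra Appl. 270 (1998), 131--154.
\bibitem{Bi} D. Bienstock. A note on polynomial solvability of the CDT problem. SIAM J. Optim. 26 (2016), 488--498.
\bibitem{BCM} D. Bienstock, C. Chen, G. Mu\~noz. Outer-product-free sets for polynomial optimization and oracle-based cuts. Math. Program. 183 (2020), 105--148.
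\bibitem{Bu} S. Burer. A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints. Math. Program. (2025).
\bibitem{BA13} S. Burer, K.M. Anstreicher. Second-order-cone constraints for extended trust-region subproblems. SIAM J. Optim. 23 (2013), 432--451.
\bibitem{BA26} S. Burer, K.M. Anstreicher. Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017 (2026).
\bibitem{Dey} S.S. Dey, N. Jiang, A. Kazachkov, A. Lodi, G. Mu\~noz. Chv\'atal--Gomory rounding of eigenvector inequalities for QCQPs. arXiv:2604.00932 (2026).
\bibitem{GP} D. Grigoriev, D.V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complexity 14 (2005), 20--52.
\bibitem{HK} E. Hazan, T. Koren. A linear-time algorithm for trust region problems. Math. Program. 158 (2016), 363--381.
\bibitem{Hi} R. Hildebrand. An LMI description for the cone of Lorentz-positive maps II. Linear Multilinear Algebra 59 (2011), 719--731.
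\bibitem{HJ} R.A. Horn, C.R. Johnson. Matrix Analysis, 2nd edition. Cambridge University Press, 2013.
\bibitem{JL} R. Jiang, D. Li. A linear-time algorithm for generalized trust region subproblems. SIAM J. Optim. 30 (2020), 915--932.
\bibitem{KT} M. Kojima, L. Tun\c{c}el. Cones of matrices and successive convex relaxations of nonconvex sets. SIAM J. Optim. 10 (2000), 750--778.
\bibitem{KW} J. Kuczy\'nski, H. Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl. 13 (1992), 1094--1122.
\bibitem{SZ} J.F. Sturm, S. Zhang. On cones of nonnegative quadratic functions. Math. Oper. Res. 28 (2003), 246--267.
\bibitem{Uh} A. Uhlmann. Fidelity and concurrence of conjugated states. Phys. Rev. A 62 (2000), 032307.
\bibitem{WK} A.L. Wang, F. K{\i}l{\i}n\c{c}-Karzan. The generalized trust region subproblem: solution complexity and convex hull results. Math. Program. 191 (2022), 445--486.
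\bibitem{Wo} W.K. Wootters. Entanglement of formation of an arbitrary state of two qubits. Phys. Rev. Lett. 80 (1998), 2245--2248.
\bibitem{XP} L. Xu, S. Pokutta. Joint-range inequalities for nonconvex QCQPs. arXiv:2608.03318 (2026).
\bibitem{YB} B. Yang, S. Burer. A two-variable approach to the two-trust-region subproblem. SIAM J. Optim. 26 (2016), 661--680.
\end{thebibliography}

\end{document}
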